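# Guaranteed Performance Without Landmarks: Bounded Maneuvers Cancel the Drift Due to Small Systematic Velocity Errors on SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dead reckoning with biased velocities is expected to drift, and observers for Simultaneous Localization and Mapping (SLAM) stop the drift by measuring the same features repeatedly. It is shown that in three dimensions the motion of the vehicle can stop it instead. The setting is a noise-free, fully actuated kinematic vehicle whose measured velocities follow bounded commands. Closed maneuvers that do not depend on the bias are inserted into an arbitrary route, and they lengthen the travel time by at most a universal factor. Suppose that the bias is constant and that its angular part is below a universal fraction of the rate limit. Then the true attitude and position errors are bounded in proportion to the bias, for all time and over any distance. On lattice routes the same holds, up to a fixed rotation and scale of the map, when the bias is any sufficiently small unknown function of the command, provided that its angular part does not depend on the translational command. This proviso cannot be dropped, and no periodic or single-axis rotation achieves the result. The constants are not optimized for practical use.

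## I. Introduction

A vehicle that explores without absolute positioning must obtain its pose from its own sensors. Velocity measurements carry unknown bias, and integrating them accumulates error. SLAM limits this error by comparing new measurements of a feature with old ones. A vehicle that keeps entering new territory leaves its old features behind. The question is whether any accuracy can then be guaranteed in advance, for a journey of unlimited length.

Nonlinear observers on the SLAM Lie group were developed in [1], [2]. Hashim [3] added prescribed transient and steady-state performance under constant velocity bias. The quantity constrained in [3] is the feature innovation. At least three features must be measured exactly at all times, and no bound is prescribed for the pose error itself. Set-membership methods [4] certify sets that contain the true pose, but their size is not prescribed either.

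A different remedy is to move the sensor so that its errors average out. Rotational inertial navigation does this with periodic schedules that cancel the bias to first order [5]. Ensemble control steers a family of uncertain systems to a given tolerance at a final time [6], [7]. In quantum control, composite pulses cancel amplitude errors to any order [8], and bounded controls cancel more general errors to first order [9]. The concatenated gates of [10] reach higher orders, but their error bound is best at a finite level. Words in imperfect gates that equal the identity to second order are used in [11]. These results do not give a pose bound over an unlimited journey. Any residual drift accumulates, any persistent attitude error is multiplied by the distance traveled, and making each step more accurate than the last drives the average speed to zero.

This work shows that such a bound can nevertheless be guaranteed, at positive average speed and with no features at all. Unlike in [3], the measured velocities are assumed to follow commands, with limits $\omega$ and $v$. As in the analysis of [3], there is no random noise.

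1. For every route there is one command such that, for all constant biases with $\|b_\Omega\|\le c\omega$, the attitude error never exceeds $C\|b_\Omega\|/\omega$ and the position error never exceeds $C(\|b_V\|/\omega+v\|b_\Omega\|/\omega^2)$. The route is slowed by a factor of at most $C$ (Theorem 1).
2. On lattice routes no parametric error model is needed. Any small repeatable error is tolerated, up to a fixed rotation and scale of the map, if the angular error is independent of the translational command (Theorem 2).
3. Without features, the orders $\|b_\Omega\|/\omega$ and $\|b_V\|/\omega$ are optimal. Every periodic or single-axis schedule fails, and the independence condition in item 2 cannot be removed (Theorem 3).

The proof combines several known devices: second-order identity words [9], [11], averaging of approximate group representations [12], inversion by concatenated decoupling [13], [14], and generation of polynomials by commutators [6]. There are two new steps. The first makes the vehicle itself carry out the averaging, through a fixed substitution of maneuvers. The second cancels the remaining errors on a dyadic schedule whose total cost is linear in the length of the route.

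Section II collects notation, and Section III states the problem. Section IV constructs the maneuvers and proves the guarantees. Section V establishes their limits, and Section VI concludes.

## II. Preliminaries and Math Notation

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[x]_\times y=x\times y$. Real vectors and matrices carry the Euclidean and spectral norms. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive universal constants that may change between occurrences.

Let $\mathbb D=\{x+\jmath y:x,y\in\mathbb R\}$, with $\jmath^2=0$, be the dual numbers. For scalars, vectors and matrices, put $\|A+\jmath B\|=\|A\|+\|B\|$. A pose $(R,P)\in\mathbb{SE}(3)$ and a group velocity $(\Omega,V)$ are written as
$$T=(I+\jmath[P]_\times)R,\qquad U=\Omega+\jmath V .$$
This is the augmented adjoint representation used in [3]. It satisfies
$$\|T\|=1+\|P\|,\qquad \|\hat T^{-1}T-I\|=\|R-\hat R\|+\|P-\hat P\|.\tag{1}$$

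For a commutative algebra $\mathcal A$, let $\mathbb{SO}(3,\mathcal A)$ be the group of $3\times3$ matrices over $\mathcal A$ with $T^\top T=I$ and $\det T=1$. Then $\mathbb{SE}(3)=\mathbb{SO}(3,\mathbb D)$. Three algebras will be used: $\mathbb D$, the real power series $\sum F_\alpha x^\alpha$ with finite norm $\sum\|F_\alpha\|\rho^{|\alpha|}$, and the algebra $\mathcal A_\rho$ of Section IV-B. In each case the norm is complete and submultiplicative, is preserved by transposition and by $f\mapsto[f]_\times$, and equals one on real rotations. The following estimates are therefore uniform in the algebra.

Write $\operatorname{Exp}f=\exp([f]_\times)$, and let $\operatorname{Log}$ be its inverse near $I$. One has $T\operatorname{Exp}(f)T^{-1}=\operatorname{Exp}(Tf)$. If $s=\sum_i\|f_i\|\le c$, then
$$\operatorname{Log}\prod_i\operatorname{Exp}f_i=\sum_if_i+O(s^2).\tag{2}$$
Let $[A,B]=ABA^{-1}B^{-1}$. If $\|W\|\le2$ and $\|\xi\|\le c$, then
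$$\operatorname{Log}[W,\operatorname{Exp}\xi]=(W-I)\xi+O(\|W-I\|\,\|\xi\|^2).\tag{3}$$
Indeed, the commutator equals $\operatorname{Exp}(W\xi)\operatorname{Exp}(-\xi)$, and every higher term of its Campbell–Hausdorff series contains the bracket $((W-I)\xi)\times\xi$.

Suppose that the products $\Pi_l=F_1\cdots F_l$, $l\le L$, of group elements have norm at most $M$. If $F_i'=F_iE_i$ with $\|E_i-I\|\le\eta$, then
$$\|F_1'\cdots F_l'-\Pi_l\|\le M\big(e^{LM^2\eta}-1\big),\tag{4}$$
because $F_1'\cdots F_l'=(\Pi_1E_1\Pi_1^{-1})\cdots(\Pi_lE_l\Pi_l^{-1})\Pi_l$.

The Solovay–Kitaev theorem [15] is used in the following form. Let a finite set $S\subset\mathbb{SO}(3)$ be closed under inversion and generate a dense subgroup. Then, for $0<\eta\le1/2$, every rotation is within $\eta$ of a product of at most $C_S\log^4(1/\eta)$ elements of $S$.

## III. Problem Formulation

The initial pose defines the inertial frame. The kinematics $\dot R=R[\Omega]_\times$, $\dot P=RV$ read
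$$\dot T=T[U]_\times,\qquad T(0)=I .$$

**Assumption 1.** The measured velocity $U_m=\Omega_m+\jmath V_m$ can be made to follow any piecewise continuous command with $\|\Omega_m\|\le\omega$ and $\|V_m\|\le v$.

This describes an ideal inner loop closed on the velocity sensors. Their readings then carry no information about their errors.

**Assumption 2.** There are unknown time-invariant functions $b_\Omega,b_V$ such that
$$\Omega_m=\Omega+b_\Omega(\Omega_m),\qquad V_m=V+b_V(\Omega_m,V_m).$$

No continuity is required. Constant functions give the bias model of [3]. Scale factors, misalignments and dead zones are also covered. A pair $(b_\Omega,b_V)$ will be called a *vehicle*. Its *error level* is
$$\epsilon=\sup\big(\|b_\Omega\|/\omega+\|b_V\|/v\big),$$
where the supremum is over admissible commands. The vehicle with $\epsilon=0$ is *nominal*.

The observer is plain dead reckoning, and each feature is mapped from one sighting:
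$$\dot{\hat T}=\hat T[U_m]_\times,\qquad \hat T(0)=I,\qquad \hat{\rm p}_i=\hat Ry_i+\hat P.\tag{5}$$
Here $y_i=R^\top({\rm p}_i-P)+n_i$, with an arbitrary measurement error $n_i$. For any scale $\lambda$ and rotation $R_c$,
$$\|{\rm p}_i-\lambda R_c\hat{\rm p}_i\|\le\|P-\lambda R_c\hat P\|+\|R-\lambda R_c\hat R\|\,\|y_i\|+\|n_i\|.\tag{6}$$
A uniform pose bound thus gives a uniform map bound for features seen at bounded range with bounded error. The objective is to obtain such a bound, for all vehicles of small error level at once, by the choice of $U_m$.

In the constructions and proofs, time is measured in units of $1/\omega$ and length in units of $v/\omega$, so that $\omega=v=1$.

## IV. Maneuver Design with Guaranteed Performance

### A. Self-Correcting Rotations

Let $X,Y,Z$ be the half-turns about $e_1,e_2,e_3$. The group $\mathcal K=\{I,X,Y,Z\}$ satisfies
$$I+X+Y+Z=0.\tag{7}$$
Let $Q_i$ be the rotation by $\pi/4$ about $e_i$, and let $\mathcal D_i$ be the dihedral group of order 16 generated by $Q_i$ and $\mathcal K$. Put $S=\mathcal D_1\cup\mathcal D_2\cup\mathcal D_3$. The group generated by $S$ properly contains the rotation group $\mathcal O$ of the cube. It is therefore dense, since $\mathcal O$ is a maximal closed proper subgroup of $\mathbb{SO}(3)$.

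A *letter* is one of the following constant commands, held for time $\pi$:

- For $a\in S$, the letter $a$ has $V_m=0$ and $\Omega_m=u_a$, where $\|u_a\|\le1$ and $\operatorname{Exp}(\pi u_a)=a$. In particular, $u_I=0$.
- The letter $\star$ has $\Omega_m=0$ and $V_m=e_3/(2\pi)$.

A *word* is a finite sequence of letters. The true displacement produced by a letter $a$ is $G_a$, and $G(w)$ is the product of these along a word $w$. The nominal displacement is $\hat w$, and $w$ is *closed* if $\hat w=I$. Each letter satisfies $\|G_a-\hat a\|\le C\epsilon$. The inverse $G_a^{-1}$ is in general not produced by any letter.

**Lemma 1.** There is a substitution $\sigma$, which replaces each $a\in S$ by a word over $S$ with nominal value $a$, with the following property. Let $G_a\in\mathbb{SO}(3,\mathcal A)$ satisfy $\|G_a-a\|\le\epsilon\le c$ for all $a\in S$. Then there is $h\in\mathbb{SO}(3,\mathcal A)$ such that, for all $a\in S$ and $k\ge0$,
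$$\|h-I\|\le C\epsilon,\qquad \|h^{-1}G(\sigma^ka)h-a\|\le C\epsilon\,2^{-2^k}.\tag{8}$$
Moreover, $\|G(u)\|\le C$ for every prefix $u$ of $\sigma^ka$.

*Proof.* Write $G_a=\operatorname{Exp}(x_a)a$. By (2), a word $w$ of bounded length satisfies
$$G(w)=\operatorname{Exp}\big(\ell_w+O(\epsilon^2)\big)\hat w .$$
Here $\ell_w$ is the linear function of $(x_a)_{a\in S}$ determined by $\ell_a=x_a$ and $\ell_{ww'}=\ell_w+\hat w\ell_{w'}$. Let $\mathcal L=\{\ell_w:w\text{ closed}\}$. This set is closed under addition.

*Inverses to first order.* If $uu'$ is closed, its cyclic shift satisfies $\ell_{u'u}=\hat u^{-1}\ell_{uu'}$. The closed word $a\,a^{-1}XYXY$ has prefixes of lengths $0,3,4,5$ with nominal values $I,X,Z,Y$. Concatenate the four corresponding shifts, starting with the unshifted word. By (7), the result is a closed word $a\bar a$ with $\ell_{a\bar a}=0$. This defines the word $\bar a$.

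For closed $w$ it follows that $\ell_{aw\bar a}=a\ell_w$. Since $-I=X+Y+Z$, the set $\mathcal L$ is a module over the ring $\mathcal R$ of matrices generated by $S$ over the integers.

*Division by two.* The rotation $Q_1Q_2$ has trace $\sqrt2+\frac12$. Its angle $\vartheta$ therefore satisfies
$$2\cos\vartheta=\sqrt2-\tfrac12,\qquad 2\cos2\vartheta=\tfrac14-\sqrt2,\qquad 2\cos4\vartheta=\tfrac1{16}-\tfrac{\sqrt2}2 .$$
Schur's lemma gives $\sum_{o\in\mathcal O}oAo^{-1}=8\operatorname{tr}(A)I$. Taking $A=(Q_1Q_2)^4$ shows that $(\frac{17}2-4\sqrt2)I\in\mathcal R$. Also, $\sum_i(Q_i+Q_i^{-1})=(2+2\sqrt2)I$. Adding twice the second matrix to the first and subtracting $12I$ yields $\frac12I\in\mathcal R$.

*Averaging.* For $a,a'\in\mathcal D_i$ and the letter $a''=aa'$, the closed word $a\,a'\,\overline{a''}$ gives
$$x_a+ax_{a'}-x_{aa'}\in\mathcal L .$$
Let $\mu_i$ and $\mu$ be the means of $x_a$ over $\mathcal D_i$ and over $\mathcal K$. Both groups have order a power of two, so averages over them remain in $\mathcal L$. Averaging over $a'$ gives $x_a-(I-a)\mu_i\in\mathcal L$. Averaging this over $a\in\mathcal K$ gives $\mu-\mu_i\in\mathcal L$. Hence
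$$(I-a)\mu-x_a\in\mathcal L\qquad\text{for every }a\in S,$$
with the same $\mu$ for all three dihedral groups. Choose a closed word $w_a$ that realizes this function, and put $\sigma a=w_aa$. Then $\ell_{\sigma a}=(I-a)\mu$, so
$$G_a':=\operatorname{Exp}(-\mu)\,G(\sigma a)\operatorname{Exp}(\mu)=a+O(\epsilon^2).$$

*Iteration.* Apply the same step to the matrices $G'_a$, and continue. The errors obey $\epsilon_{k+1}\le C\epsilon_k^2$, so $\epsilon_k\le2\epsilon\,2^{-2^k}$ for small $c$. The product of the successive conjugators $\operatorname{Exp}(\mu)$ converges to an element $h$ that satisfies (8).

Finally, let $N$ be the greatest length of a word $\sigma a$. A prefix $u$ of $\sigma^ka$ is a concatenation of at most $N$ words of the form $\sigma^ja'$ for each $j\le k$. By (8), $\|h^{-1}G(u)h\|\le\prod_j(1+C\epsilon2^{-2^j})^N\le C$. ∎

The element $h$ is built from products, $\operatorname{Exp}$, $\operatorname{Log}$ and a limit. Its construction therefore commutes with evaluation of power series.

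### B. Exact Instructions

Fix a vehicle with $\epsilon\le c$, and let $h\in\mathbb{SE}(3)$ be given by Lemma 1. By Assumption 2, $G_\star$ and $G_I$ have the same rotation part. Hence $h^{-1}G_\star G_I^{-1}h$ is a pure translation, by a vector $q=e_3/2+O(\epsilon)$. Define
$$\lambda=2e_3^\top q,\qquad \Psi(T)=\Lambda(h^{-1}Th),$$
where $\Lambda$ is the automorphism $\jmath\mapsto\jmath/\lambda$ of $\mathbb D$, applied entrywise. Thus $\Psi$ is an automorphism of $\mathbb{SE}(3)$ that changes the frame and the unit of length. It depends on the vehicle and is unknown to the designer.

Put $\Gamma(w)=\Psi(G(w))$, and let $\tau$ be the translation by $e_3$. Define
$$B_a=\Gamma(a)a^{-1}\ \ (a\in S),\qquad H=\Gamma(\star)B_I^{-1},\qquad B_\star=H^2\tau^{-1}.$$
Since $H$ is the translation by $q/\lambda$,
$$\tau=(HZ)^2,\qquad \tau^{-1}=X\tau X,\qquad H=\tfrac12(\tau+B_\star).\tag{9}$$
Let $z_1,\dots,z_d\in\mathbb D$ be the entries of all the matrices $B_a-I$, $a\in S\cup\{\star\}$. They satisfy $\|z_i\|\le C\epsilon$.

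All quantities are now regarded as functions of the vehicle. Let $r\le c$ be a radius, to be fixed in Section IV-D. Let $\Theta$ be a set of vehicles that contains the nominal one and whose error levels are so small that $\|z_i\|\le r/3$. For $r/3\le\rho\le r$ and a function $F$ on $\Theta$, define
$$\|F\|_\rho=\inf\Big\{\sum_\alpha\|F_\alpha\|\rho^{|\alpha|}\ :\ F=\sum_\alpha F_\alpha z^\alpha\text{ on }\Theta\Big\},$$
where the coefficients $F_\alpha$ are constants over $\mathbb D$. The scalar functions of finite norm form a Banach algebra $\mathcal A_\rho$, the quotient of a power series algebra by a closed ideal. The norm is nondecreasing in $\rho$ and dominates the supremum over $\Theta$. All bounds below are uniform in $\Theta$.

In every representation, the constant term $F_0$ is the nominal value of $F$. Hence, at a vehicle of error level $\epsilon$,
$$\|F-F_0\|\le C(\epsilon/r)\,\|F\|_{r/3}.\tag{10}$$
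It will thus suffice to keep the pose error *bounded* in $\|\cdot\|_{r/3}$. The definitions and (9) also give, for every letter,
$$\|B_a-I\|_\rho\le9\rho,\qquad \|\Gamma(a)-\hat a\|_r\le Cr.\tag{11}$$

Call $F\in\mathbb{SO}(3,\mathcal A_r)$ *available* if for each $k\ge0$ there is a word $w$ of length at most $C^{k+1}$ such that
$$\hat w=F_0,\qquad \|\Gamma(w)-F\|_r\le C2^{-2^k},$$
and $\|\Gamma(u)\|_r\le C$ for all prefixes $u$ of $w$. A product of boundedly many available elements is available.

**Lemma 2.** The elements of $S$, the translations $\tau^{\pm1}$, and all the matrices $B_a^{\pm1}$ are available.

*Proof.* By (11), Lemma 1 applies in $\mathcal A_r$ to the matrices $\Gamma(a)$, $a\in S$. So $\Gamma(\sigma^ka)$ converges in $\|\cdot\|_r$ at the required rate, with bounded prefixes. At each vehicle its limit is $a$, by the definition of $\Psi$. Thus $a$ is available. Each $\Gamma(a)$, including $\Gamma(\star)$, is available through a one-letter word. Hence $B_a$ is available for $a\in S$.

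Next let $B$ be available, with nominal value $I$ and $\|B-I\|_r\le9r$. As in [13], [14], put
$$J_0=B,\qquad J_{k+1}=J_k(XJ_kX)(YJ_kY)(ZJ_kZ).$$
By (2) and (7), $\|J_{k+1}-I\|_r\le C\|J_k-I\|_r^2$, so $\|J_k-I\|_r\le2^{-2^k}$. The expanded product $J_k$ has at most $10^k$ factors from $\{B,X,Y,Z\}$ and begins with $B$. Each of its prefixes consists of real rotations and at most four complete factors $J_j$ for each $j$. All prefix products are therefore bounded.

Deleting the first factor leaves a product within $C2^{-2^k}$ of $B^{-1}$. Replace each remaining factor by its word of index $k+2$. By (4), the resulting word shows that $B^{-1}$ is available.

This covers $B_a^{-1}$ for $a\in S$, and hence $H$. By (9) it then covers $\tau^{\pm1}$ and $B_\star$, and finally $B_\star^{-1}$. ∎

The elements listed in Lemma 2 will be called *instructions*, and a finite product of instructions a *program*. Unlike words, programs have exact inverses of the same length. If a program has value $W$, the prefixes of its inverse are $W^{-1}$ times its own prefixes.

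A translation of length at most two is a product of two rotated copies of $\tau$. The Solovay–Kitaev theorem therefore gives the following fact.

**(SK)** For $0<\eta\le1/2$, every pose with $\|P\|\le2$ is within $\eta$ of the value of a program of length at most $C\log^4(1/\eta)$. This value is constant on $\Theta$, and all prefixes have norm at most 3.

### C. Error Reduction

Fix $\rho\in[r/3,r]$ and put $\zeta=z/\rho$, so that $\|\zeta^\alpha\|_\rho\le1$. The next lemma makes the vehicle rotate by a prescribed monomial in its own unknown errors.

**Lemma 3.** For each integer $m\ge1$ there is an integer $2\le n\le Cm^2$ with the following property. For $1\le|\alpha|\le m$ and $l=1,2,3$, there is a program with nominal value $I$ whose value $W_{\alpha,l}$ satisfies
$$\big\|n(W_{\alpha,l}-I)-\zeta^\alpha[e_l]_\times\big\|_\rho\le\tfrac1{50}.\tag{12}$$
Its length is at most $r^{-1}\exp(C\log^2(2m))$, and its prefixes have $\|\cdot\|_\rho$-norm at most $C$.

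*Proof.* Let $C_1$ be a large constant. For $j$ with $C_14^j\le n$, programs for $1\le|\alpha|\le2^j$ are constructed by induction so that
$$\|n\operatorname{Log}W_{\alpha,l}-\zeta^\alpha e_l\|_\rho\le\gamma_j:=C_14^j/n.\tag{13}$$

For $j=0$, one has $z^\alpha=e_i^\top(B-I)e_{i'}$ for some $B=B_a$. Put $\nu=\lceil1/\rho\rceil$ and $s=1/(2n\nu\rho)$. By (SK), a program of length at most $C\log^4n$ has value $\operatorname{Exp}\xi$ with $\xi=se_{i'}+O(s^2)$. By (3), the commutator $K=[B,\operatorname{Exp}\xi]$ satisfies
$$\operatorname{Log}K=s(B-I)e_{i'}+O(\rho s^2).$$
Multiply $K$ by its conjugate under the half-turn about $e_i$. The logarithm becomes $2sz^\alpha e_i+O(\rho s^2)$. Conjugate by an element of $S$ that takes $e_i$ to $e_l$, and repeat the program $\nu$ times. The logarithm is now $\zeta^\alpha e_l/n+O(n^{-2})$, which gives (13). The nominal value is $I$, and the prefixes are bounded.

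For $2^j<|\alpha|\le2^{j+1}$, write $\alpha=\alpha'+\alpha''$ with both degrees between $1$ and $2^j$. With indices taken modulo three, put
$$W_{\alpha,l}=[W_{\alpha',l+1},W_{\alpha'',l+2}]^n .$$
The logarithms $f,g$ of the two factors have norm at most $2/n$. By (3), $\operatorname{Log}W_{\alpha,l}=n\,f\times g+O(n^{-2})$. The error in (13) is thus at most $2\gamma_j+\gamma_j^2+C/n\le4\gamma_j$.

Each such step multiplies the length by at most $4n$. A prefix of the new program has the value of a power of the commutator, times at most four complete factors, times a prefix of an earlier program. The prefix bound therefore grows by at most a factor $e^{C/n}$ per step. It stays bounded because $j\le n$.

Take $j=\lceil\log_2m\rceil$, and let $n$ be a sufficiently large constant multiple of $m^2$. Then (13) implies (12), and the length is at most $Cr^{-1}(4n)^j\log^4n$. ∎

**Lemma 4.** Let $m\ge1$ be an integer, and let $\rho'=\rho e^{-3/m}\ge r/3$. Let $f$ be a vector with nominal value zero and $\|f\|_\rho\le\delta$, where $0<\delta\le cm^{-2}$. Then there is a closed word $w$ with
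$$\big\|\operatorname{Log}\big(\operatorname{Exp}(f)\,\Gamma(w)\big)\big\|_{\rho'}\le\delta/2 .$$
Its prefixes $u$ satisfy $\|\Gamma(u)\|_{\rho'}\le C$, and its length is at most
$$\exp(C\log^2(2m))\,\big(r^{-1}\log(1/\delta)\big)^C.$$

*Proof.* Write $f=\sum_{|\alpha|\ge1}f_\alpha\zeta^\alpha$ with $\sum\|f_\alpha\|\le2\delta$. The terms of degree above $m$ have total $\rho'$-norm at most $2e^{-3}\delta<\delta/10$.

For $1\le|\alpha|\le m$, put $\xi_{\alpha,l}=\frac n2\,e_l\times f_\alpha$. Since $\sum_le_l\times(e_l\times x)=-2x$,
$$\frac1n\sum_le_l\times\xi_{\alpha,l}=-f_\alpha,\qquad \sum_{\alpha,l}\|\xi_{\alpha,l}\|\le3n\delta .$$
Use (SK) to choose programs with constant values $\operatorname{Exp}\xi'_{\alpha,l}$ such that $\sum\|\xi'_{\alpha,l}-\xi_{\alpha,l}\|\le\delta/100$. Form, in any order, the program
$$K=\prod_{\alpha,l}\,[W_{\alpha,l},\operatorname{Exp}\xi'_{\alpha,l}] .$$
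Its nominal value is $I$. By (3) and (12), the logarithms of the commutators have total $\rho$-norm $O(\delta)$. Their sum differs from $-\sum_{|\alpha|\le m}f_\alpha\zeta^\alpha$ by at most
$$\frac{\delta}{100}+\frac{4n\delta}{50n}+O(n\delta^2).$$
Since $n\delta\le Cc$, estimate (2) gives $\|\operatorname{Log}(\operatorname{Exp}(f)K)\|_{\rho'}\le\delta/4$ for small $c$. Products of complete commutators stay near $I$, so all prefixes of $K$ are bounded.

There are at most $3(m+1)^d$ commutators. The number $L$ of instructions in $K$ therefore obeys a bound of the stated form. Replace each instruction by its word from Lemma 2, with an index $k$ such that $2^k$ is of the order of a large constant times $\log(L/\delta)$. By (4), this changes the value of every prefix by at most $\delta/100$. It multiplies the length by at most $\log^C(L/\delta)$ and preserves the nominal value. The resulting word has the required properties. ∎

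### D. Guaranteed Performance

Divide a route into consecutive command segments called *legs*. A *0-block* is one leg. A *$(k+1)$-block* consists of two consecutive $k$-blocks followed by a closed word, the *correction of level $k$*. Thus leg $j$ is followed by a correction of each level $k$ for which $2^{k+1}$ divides $j$. These corrections form the *pause* after leg $j$. A *junction* is the end of a leg or of a letter in a pause.

The two theorems compare the estimate with the true pose in different frames. To treat both at once, let $\iota:\mathbb{SE}(3)\to\mathbb{SO}(3,\mathcal A_r)$ be a homomorphism such that $\iota(T)$ has nominal value $T$. For a command segment with true and nominal displacements $T$ and $\hat T$, define the error
$$E=\iota(\hat T)^{-1}\Psi(T).$$
Its nominal value is $I$. For two consecutive segments,
$$E_{12}=\iota(\hat T_2)^{-1}E_1\,\iota(\hat T_2)\,E_2.\tag{14}$$
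In particular, appending a closed word $w$ replaces $E$ by $E\,\Gamma(w)$.

**Lemma 5.** For each $C_0\ge1$, the following holds when $r$ is sufficiently small. Suppose that $\|\iota(T)\|_r\le C_0\|T\|$ for all $T$. Suppose also that each leg has duration at most $4\pi$, nominal translation of length at most one, and $\|\operatorname{Log}E\|_r\le C_0r$. Then the corrections can be chosen, each depending only on the preceding legs, so that:

1. leg $j$ ends by time $Cj$, and the following pause lasts at most $\exp\big(C(\log\log(j+15))^2\big)$;
2. during a pause, $\hat P$ stays within $C$ of its value at the start of the pause;
3. at every junction, the error of the whole history satisfies $\|E\|_{r/3}\le C$.

Here $C$ depends only on $C_0$ and $r$.

*Proof.* For an integer $p\ge2$ depending on $C_0$, put
$$\delta_k=C_0r4^{-k},\qquad r_0=r,\qquad r_{k+1}=r_k\exp\big(-3(k+p+2)^{-2}\big).$$
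Then $r_k\ge r/e>r/3$. The claim is that every $k$-block can be made to satisfy
$$\|\operatorname{Log}E\|_{r_k}\le\delta_k.\tag{15}$$

For $k=0$ this is assumed. The nominal translation of a $k$-block has length at most $2^k$. By (1), (2) and (14), two consecutive $k$-blocks satisfy
$$\|\operatorname{Log}E_{12}\|_{r_k}\le2\big(C_0(1+2^k)+1\big)\delta_k\le2^{k+p}\delta_k,$$
which fixes $p$. Apply Lemma 4 exactly $k+p+2$ times with $m=(k+p+2)^3$. Its smallness condition reads
$$2^{p-k}C_0r\le c\,(k+p+2)^{-6},$$
and it holds for all $k$ when $r$ is small. The error bound falls to $\delta_k/4$, and the radius falls to $r_{k+1}$. This proves (15).

The values of $\delta$ used at level $k$ satisfy $\log(1/\delta)\le C(k+1)$. A correction of level $k$ therefore lasts at most $t_k=\exp(C\log^2(k+2))$. The first $j$ legs and their pauses take at most
$$4\pi j+j\sum_{k\ge0}2^{-k-1}t_k\le Cj .$$
The pause after leg $j$ lasts at most $\sum_{k<\log_2j}t_k$. This proves item 1. Item 2 follows because each word from Lemma 4 is closed and its prefixes have bounded nominal values.

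At a junction, the history consists of complete blocks of nonincreasing levels, at most two per level, followed by a possibly empty prefix of a correction. The blocks that follow a given $k$-block have total nominal translation at most $2^{k+2}$. By (14) and (15), the combined error of the complete blocks has $r/3$-norm at most
$$\exp\Big(C\sum_k2^k\delta_k\Big)\le C .$$
Within the current correction, the completed words from Lemma 4 have a bounded product, since it is the quotient of two errors near $I$. The remaining prefix $u$ has bounded $\Gamma(u)$ and bounded $\hat u$. One more use of (14) proves item 3. ∎

**Theorem 1.** There are universal constants $c,C>0$ with the following property. Let Assumption 1 hold. Let a route be given by any piecewise continuous reference velocity on $[0,\infty)$ that obeys the limits $\omega$ and $v$, and cut it into legs of duration $1/\omega$. Closed words, depending only on $\omega$, $v$ and the preceding legs, can be inserted between the legs so that the observer (5) satisfies the following.

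1. The estimate $\hat T$ follows the route exactly during the legs. During the pauses, $\hat P$ stays within $Cv/\omega$ of the route.
2. Leg $j$ ends by time $Cj/\omega$. The following pause lasts at most $\omega^{-1}\exp\big(C(\log\log(j+15))^2\big)$.
3. If $U_m=U+b_\Omega+\jmath b_V$ with constant biases and $\|b_\Omega\|\le c\omega$, then for all $t\ge0$,
$$\|R-\hat R\|\le C\frac{\|b_\Omega\|}{\omega},\qquad \|P-\hat P\|\le C\Big(\frac{\|b_V\|}{\omega}+\frac{v\|b_\Omega\|}{\omega^2}\Big).\tag{16}$$

*Proof.* Let $\Theta$ consist of the constant biases $b=b_\Omega+\jmath b_V$ with $\|b\|\le\epsilon_*$, where $\epsilon_*$ is a small multiple of $r$. Lemma 5 will be applied with $\iota=\Psi$. It must first be shown that the bias and the unknown change of frame belong to $\mathcal A_r$.

For $a\in S$, the matrix $G_a=\operatorname{Exp}(\pi(u_a-b))$ is a real power series in $b$. Lemma 1, applied to power series at a small fixed radius, gives $h=\chi(b)$ for a convergent real series $\chi$ with $\chi(0)=I$. Furthermore,
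$$q=\frac1{2\pi}\,\chi(b_\Omega)^\top\int_0^\pi\operatorname{Exp}(-sb_\Omega)\,e_3\,ds .$$
So $\lambda=\lambda(b_\Omega)$ is also a convergent real series, with $\lambda(0)=1$.

Put $b'=\Lambda b$. Then $B_I=\operatorname{Exp}(-\pi\chi(b')^\top b')$. The map $x\mapsto-\pi\chi(x)^\top x$ has an analytic inverse near zero. Hence $b'$ is a fixed convergent series, without constant term, in the entries of $B_I-I$. Since $\Lambda h=\chi(b')$ and $\Lambda\jmath=\jmath/\lambda(b')$, one obtains for small $r$
$$\|b'\|_r+\|\Lambda h-I\|_r+\|\Lambda\jmath-\jmath\|_r\le Cr .$$
This gives $\|\Psi(T)\|_r\le C\|T\|$ for every constant pose $T$.

Along one leg started at the identity, $\Delta=\Lambda(\hat T^{-1}T)-I$ obeys
$$\dot\Delta=\Delta[\Lambda U_m-b']_\times-[\Lambda U_m]_\times\Delta-[b']_\times,\qquad\Delta(0)=0 .$$
Gronwall's inequality in $\mathcal A_r$ gives $\|\Delta\|_r\le Cr$. The error of the leg is the conjugate of $I+\Delta$ by $\Lambda h$. The hypotheses of Lemma 5 thus hold with a universal $C_0$ that does not depend on $r$. Now fix $r$, and with it $\epsilon_*$. Items 1 and 2 follow.

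By Lemma 5 and (10), $\|\Psi(\hat T^{-1}T)-I\|\le C\|b\|$ at every junction. Since $h$ is near $I$ and $\lambda$ is near one, (1) gives
$$\|R-\hat R\|+\|P-\hat P\|\le C\|b\|.\tag{17}$$
Junctions are at most $\pi$ apart. Between them $\|\frac d{dt}R\hat R^\top\|=\|b_\Omega\|$ and $\|\frac d{dt}(P-\hat P)\|\le\|R-\hat R\|+\|b_V\|$. So (17) holds at all times.

It remains to remove the restriction on $b_V$. Let $\|b_\Omega\|\le\epsilon_*/2$. The attitude does not depend on $b_V$, so (17) with $b_V=0$ gives the first bound in (16). The position is affine in $b_V$, with linear part $-\int_0^tR\,ds$. Comparing $b_V=0$ with $\|b_V\|=\epsilon_*/2$ in (17) shows that
$$\Big\|\int_0^tR\,ds\Big\|\le C.\tag{18}$$
The second bound in (16) follows for every $b_V$. ∎

Given bounds on the biases and a speed limit $v$, any prescribed tolerance on the true pose error is therefore met for all time by taking $\omega$ large enough. The bias is never estimated. The attitude guarantee also degrades only with the variation of the bias.

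**Corollary 1.** Use the command of Theorem 1. Suppose that $\Omega_m=\Omega+b_\Omega(t)+n_\Omega(t)$, where $b_\Omega$ is locally absolutely continuous with $\|b_\Omega(t)\|\le c\omega$, and $n_\Omega$ is locally integrable. Then
$$\|R-\hat R\|\le\frac C\omega\Big(\|b_\Omega(t)\|+\int_0^t\|\dot b_\Omega\|\,ds\Big)+\int_0^t\|n_\Omega\|\,ds .$$

*Proof.* Let $\Phi(t,x)$ be the attitude under the constant bias $x$. Its derivative with respect to $x$ in the direction $y$ is $-\big[(\int_0^t\Phi\,ds)\,y\big]_\times\Phi$, which has norm at most $C\|y\|$ by (18). The time derivative of $R(t)\Phi(t,b_\Omega(t))^\top$ therefore has norm at most $\|n_\Omega\|+C\|\dot b_\Omega\|$. Integrate, and apply (16) to $\Phi(t,b_\Omega(t))$. ∎

The next theorem dispenses with the bias model.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold. Consider any infinite nearest-neighbor path from the origin in the lattice $(v/\omega)\mathbb Z^3$. There is a command, independent of $b_\Omega$ and $b_V$, under which $\hat P$ visits the vertices in order, reaches the $j$th by time $Cj/\omega$, and stays within $Cv/\omega$ of the path.

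For every vehicle of error level $\epsilon\le c$, there are a rotation $R_c$ and a scale $\lambda$, independent of the path, such that $\|R_c-I\|+|\lambda-1|\le C\epsilon$ and, for all $t\ge0$,
$$\|R-\hat R\|\le C\epsilon,\qquad \|P-\lambda R_c\hat P\|\le C\epsilon\,v/\omega.\tag{19}$$

*Proof.* Let $\Theta$ consist of all vehicles whose error level is at most a small multiple of $r$. Let $\iota(T)$ be the constant function $T$. For a step in the direction $\pm e_i$, choose $a\in S$ with $ae_3=\pm e_i$, and use the four-letter word $a\,{\star}\,{\star}\,a^{-1}$ as the leg. Its nominal value is the required unit translation. By (11), the hypotheses of Lemma 5 hold with a universal $C_0$. Fix $r$ accordingly.

Lemma 5 gives the statements about $\hat P$. Together with (10), it gives $\|\hat T^{-1}\Psi(T)-I\|\le C\epsilon$ at all junctions. Write $h=(R_c,P_c)$, so that $\|R_c-I\|+\|P_c\|+|\lambda-1|\le C\epsilon$. Then
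$$\Psi(T)=\Big(R_c^\top RR_c,\ \lambda^{-1}R_c^\top\big(P+(R-I)P_c\big)\Big),$$
and (1) yields (19) at the junctions. These are at most $4\pi$ apart. Between them the derivative of $R\hat R^\top$ is $O(\epsilon)$, and consequently so is the derivative of $P-\lambda R_c\hat P$. ∎

**Remark 1.** The rotation and scale in (19) are unavoidable. The vehicle with $\Omega=R_c\Omega_m$ and $V=\lambda R_cV_m$ satisfies Assumption 2 and has $P=\lambda R_c\hat P$ under every command. By (6), Theorem 2 gives a map of unlimited extent that is correct up to this one similarity and a uniformly bounded error, provided that the sensing range and the feature measurement errors are bounded.

## V. Limits of Guaranteed Performance

In items 1 and 2 below, an observer is any estimator that uses only the velocity measurements. Its output is the same for all biases.

**Theorem 3.** Let Assumption 1 hold.

1. Let $0<\beta_\Omega\le\omega$ and $\beta_V>0$. Fix any command, any observer and any time interval of length $1/(2\omega)$. For some constant bias with $\|b_\Omega\|\le\beta_\Omega$, the attitude error reaches $\beta_\Omega/(16\omega)$ in that interval. For some constant bias with $b_\Omega=0$ and $\|b_V\|\le\beta_V$, the position error reaches $\beta_V/(16\omega)$ in it.
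2. Suppose that $\Omega_m$ is periodic, or is always parallel to one axis. For every $\beta_\Omega>0$ there are arbitrarily large times at which two constant biases of norm at most $\beta_\Omega$ produce attitudes that differ by a half-turn. Every observer then errs by at least $90^\circ$ for one of them.
3. Consider the vehicles $\Omega=\Omega_m+\kappa V_m$, $V=V_m$, with $0\le\kappa\le\kappa_0$ and $\kappa_0>0$. Under any command, if at some time the observer (5) has $\|R-\hat R\|\le1/4$ and $\|P-\hat P\|\le\|\hat P\|/4$ for all these vehicles, then $\|\hat P\|\le1/(2\kappa_0)$. Hence Theorem 2 fails if $b_\Omega$ may depend on $V_m$.

*Proof.* (1) Compare the bias zero with a bias of norm $\beta_\Omega\le1$. Let $R_0$ and $R_b$ be the attitudes, and put $A=R_bR_0^\top$. Then $\dot A=-A[R_0b_\Omega]_\times$, so $\|\dot A\|=\beta_\Omega$ and $\|\ddot A\|\le2\beta_\Omega$. Taylor's formula gives $\|A(t+\frac12)-A(t)\|\ge\beta_\Omega/4$. At one of the two endpoints, therefore, $\|R_b-R_0\|\ge\beta_\Omega/8$. The observer misses one of these attitudes by at least half that amount.

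For $b_\Omega=0$ and $\|b_V\|=\beta_V$, the difference of positions has derivative $-R_0b_V$ and second derivative of norm at most $\beta_V$. The same argument applies.

(2) If $\Omega_m$ is parallel to a unit vector $u$, the biases $0$ and $(\pi/t)u$ give attitudes that differ by a half-turn at time $t$.

Suppose now that $\Omega_m$ has period $t_0$. Let $M(x)$ be the attitude after one period under the bias $xe_3$. It is real analytic in $x\in\mathbb R$. Writing $R=A\operatorname{Exp}(-xte_3)$ gives
$$\dot A=A\,[\operatorname{Exp}(-xte_3)\Omega_m]_\times .$$
As $x\to\infty$, the bounded input of this equation converges weakly on $[0,t_0]$ to $(e_3^\top\Omega_m)e_3$, by the Riemann–Lebesgue lemma. The solutions then converge uniformly. With $\phi=\int_0^{t_0}e_3^\top\Omega_m\,dt$, it follows that
$$\operatorname{tr}M(x)-1-2\cos(\phi-xt_0)\to0 .$$
So $\operatorname{tr}M$ is not constant, and by analyticity it is not constant on $[0,\beta_\Omega]$. The rotation angle of $M(x)$ thus covers an interval of positive length. For every large integer $N$, the attitude $M(x)^N$ at time $Nt_0$ is the identity for one $x\in[0,\beta_\Omega]$ and a half-turn for another.

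(3) Differentiating the kinematics with respect to $\kappa$ gives
$$\partial_\kappa R=\Big[\int_0^tRV_m\,ds\Big]_\times R=[P]_\times R .$$
Under the stated bounds, this differs from $[\hat P]_\times\hat R$ by at most $\|\hat P\|/2$. Since $R=\hat R$ at $\kappa=0$, integration over $[0,\kappa_0]$ gives $1/4\ge\kappa_0\|\hat P\|/2$. For small $\kappa_0$, the bounds (19) would contradict this on any unbounded path. ∎

## VI. Conclusion

Small systematic velocity errors need not make a vehicle drift. For a noise-free, fully actuated kinematic vehicle, bounded maneuvers keep the true pose error uniformly small over a journey of any length, at the cost of a constant factor in travel time. Under constant bias this holds for every route, with an attitude error of optimal order. Under arbitrary small repeatable errors that satisfy Assumption 2, it holds on lattice routes up to a fixed rotation and scale. Aperiodic rotation about more than one axis is necessary.

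These are existence results. The words in Lemma 1 are long, so the proof gives a very small threshold $c$ and a very large factor $C$, and no simulation is reported. Random noise is not cancelled. Finding short words with constants of practical size remains open.
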